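# Ruling Out Truthful Linear Regression for Every Loss but the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model is often fitted to labels supplied by parties who care about its predictions. Dekel, Fischer and Procaccia asked whether a linear model with two or more parameters can be fitted truthfully and approximately optimally when each party labels several points. We answer this question for every convex loss of the residual. First, we show that deterministic strategyproof mechanisms can achieve an approximation ratio independent of the data if and only if the loss is the square. Second, for smooth non-quadratic losses such as $|t|^p$ and $\log\cosh t$, we show that $k+3$ points per party in $\mathbb R^k$ force every surjective strategyproof mechanism to be a dictatorship, for almost every choice of features.

## 1 Introduction

Accuracy and truthfulness are both needed when training data come from interested parties. Stores that share a demand forecast, for example, each want the forecast to fit their own records, and each can alter the labels it submits. A learning rule is *strategyproof* if such alterations never help.

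Dekel, Fischer and Procaccia [10] studied this problem with public features and private labels. For the absolute loss and several points per agent, they gave a strategyproof 3-approximation for one-parameter models. They asked whether richer classes admit any truthful approximation. They conjectured that the answer is negative, and more strongly that every strategyproof surjective mechanism is a dictatorship once there are two parameters and three points per agent. We know of no published answer for this loss or for any other.

In this work, we determine exactly which losses allow a truthful approximation. The squared loss is the only one. Under the squared loss, the public features determine the curvature of an agent's risk. Under any other loss the curvature also depends on her private labels, and we show that an arbitrarily small dependence is enough to rule out approximation. For a broad family of smooth losses, we also prove the conjectured dictatorship on almost every design with at least $k+3$ points per agent. Both results come from a dictatorship theorem for quadratic preferences in which the agents need not have any admissible preference in common.

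## 2 Related Work

### 2.1 Strategyproof Regression

Most known results give each agent one point. Empirical risk minimization is then strategyproof for the absolute loss, but not for superlinear losses [10]. Perote and Perote-Peña [13] and Chen et al. [9] constructed further mechanisms from resistant lines and ham sandwich cuts. Huang et al. [11] recently obtained tight squared-error guarantees in the one-point model.

With several points per agent, the known guarantees concern one-parameter classes. Dekel et al. [10] proved that their ratio of 3 is optimal. Balkanski and Zhu [2] added advice to this setting, and Yan and Chen [15] allowed agents to hide or replicate points. Our results apply in every dimension $k\ge2$, and they treat the loss as a variable of the problem.

### 2.2 Dictatorship Theorems

Border and Jordan [6] showed that separable quadratic preferences admit coordinatewise medians, and that adding small non-separable perturbations leaves only dictatorships. Zhou [16] proved dictatorship for domains that contain all quadratic preferences. Both theorems give every agent the same continuum of indifference shapes, including arbitrarily elongated ones. A fixed design may offer only a few nearly identical shapes, and different ones to different agents. Our Theorem 3 covers this case.

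We use the option sets of Barberà and Peleg [3]. Lemma 2 is a form of the uncompromisingness property of [6]. Related convex cones appear in the study of two agents with Euclidean preferences [5, 12]. Lemma 4 is the flow invariance argument of Bony [4] and Brezis [7]. The upper bound uses the maximum-determinant construction behind Auerbach bases and barycentric spanners [1].

## 3 Problem Formulation

### 3.1 Data and losses

A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. Examples are the absolute, quantile, Huber and squared losses. There are $n\ge2$ agents, and a model is a vector $a\in\mathbb R^k$ with $k\ge2$. Agent $i$ has a public *design* $X_i\in\mathbb R^{m\times k}$ with rows $x_{ij}$, and private labels $y_i\in\mathbb R^m$. Her risk is
$$L_i(a)=\sum_{j=1}^m\ell(\langle x_{ij},a\rangle-y_{ij}).$$
The *noiseless labels of $p$* are $X_ip$. Adding $X_ip$ to any label vector turns $L_i$ into $L_i(\cdot-p)$. We write $\|\cdot\|$ for the Euclidean norm, and $\|z\|_H^2=\langle Hz,z\rangle$ for a symmetric positive definite matrix $H$.

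### 3.2 Learning from strategic agents

A *mechanism* for given designs is any map $M:(\mathbb R^m)^n\to\mathbb R^k$. We assume no continuity or measurability, and there are no payments.

**Definition 1.** $M$ is *strategyproof* if no agent can lower her true risk by misreporting her labels, whatever the others report. It is a *dictatorship* if its output always minimizes the reported risk of one fixed agent. It has *ratio* $\rho$ if $\sum_iL_i(M(y))\le\rho\inf_a\sum_iL_i(a)$ for all $y$.

**Learner.** The learner sees the designs and chooses a strategyproof mechanism for them. The best guarantee available is
$$\rho^\star(\ell,n,k)=\sup_{m,\,X_1,\dots,X_n}\ \inf\{\rho:\text{some strategyproof mechanism has ratio }\rho\}.$$

**Example 1.** Let $\ell(t)=t^2$, and let all designs have rank $k$. Choose a basis in which $X_1^\top X_1$ and $X_2^\top X_2$ are both diagonal. Take the first coordinate from agent 1's least squares fit and the other coordinates from agent 2's. Both risks are separable in this basis, so the mechanism is strategyproof. It is surjective and is not a dictatorship.

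### 3.3 Types

We call the convex function induced by a report its *type*, and we apply Definition 1 to any sets of types. Positive affine transformations of types do not affect strategyproofness. A type *peaks at* $p$ if $p$ is its unique minimizer. A type $\theta'$ *sharpens* $\theta$ at $a$ if
$$z\ne a\ \text{ and }\ \theta'(z)\le\theta'(a)\quad\Longrightarrow\quad\theta(z)<\theta(a).$$
A type that peaks at $a$ sharpens every type at $a$. The following facts are standard.

**Lemma 1.** *Let $M$ be strategyproof, and suppose that every agent has a type peaking at each point.*

*(i) If the outcome is $a$ and an agent sharpens her report at $a$, the outcome remains $a$.*

*(ii) Fix the reports of some agents. The set of possible outcomes is closed. If $q$ belongs to it, the outcome is $q$ whenever all remaining reports peak at $q$.*

*Proof.* (i) If the report changes from $\theta$ to $\theta'$, the new outcome $z$ satisfies $\theta'(z)\le\theta'(a)$ and $\theta(a)\le\theta(z)$. Hence $z=a$.

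(ii) The last assertion follows from (i). For closedness, take profiles whose outcomes tend to $q$, and switch the remaining agents one at a time to fixed types peaking at $q$. Each switch weakly improves the outcome for the new type, whose sublevel sets shrink to $q$. So the outcomes still tend to $q$ after each switch. All the profiles end at the same profile, whose outcome must be $q$. ∎

In particular, a surjective strategyproof mechanism is *unanimous*: it outputs $q$ when all reports peak at $q$.

## 4 Main Results

The first theorem identifies the losses that allow a truthful approximation.

**Theorem 1.** *For every loss $\ell$ and all $n,k\ge2$,*
$$\rho^\star(\ell,n,k)<\infty\quad\Longleftrightarrow\quad \ell(t)=ct^2\text{ for some }c>0.$$
*In that case $\rho^\star(\ell,n,k)\le1+nk$.*

*Proof.* Section 4.3 proves the lower bound by reducing to the quadratic types of Section 4.1. Section 4.4 constructs the mechanism for the upper bound. ∎

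For smooth losses, the obstruction is present on almost every design. Call $\ell$ *regular* if it is even, it is differentiable at $0$, and on some interval $(0,t_0)$ it is real analytic with $\ell''$ positive and non-constant. This includes $|t|^p$ for $1<p\ne2$, $\log\cosh t$, and $\sqrt{1+t^2}-1$.

**Theorem 2.** *Let $\ell$ be regular and $m\ge k+3$. There is a Lebesgue null set $\mathcal Z\subset\mathbb R^{m\times k}$ such that, for every $n$ and all designs $X_1,\dots,X_n\notin\mathcal Z$, every strategyproof surjective mechanism is a dictatorship.*

The proof is in Section 5. By Example 1, the conclusion fails for the squared loss on all designs of full rank.

### 4.1 Dictatorship for quadratic types

Give agent $i$ a nonempty set $\mathcal H_i$ of positive definite matrices and the types
$$\theta_{p,H}(z)=\|z-p\|_H^2,\qquad p\in\mathbb R^k,\ H\in\mathcal H_i.$$

**Definition 2.** A set $\mathcal H$ is *irreducible* if the only closed convex cones $T$ with $HT=H'T$ for all $H,H'\in\mathcal H$ are $\{0\}$ and $\mathbb R^k$.

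**Theorem 3.** *If every $\mathcal H_i$ is irreducible, then every strategyproof surjective mechanism on these types is a dictatorship.*

Fix such a mechanism and single out agent 1. Let $R(\theta)$ be the set of outcomes that are possible when she reports $\theta$, and write $R(p,H)=R(\theta_{p,H})$. Fix $H_j\in\mathcal H_j$ for $j\ge2$. Let $F(\theta,q)$ be the outcome when she reports $\theta$ and every $j\ge2$ reports $\theta_{q,H_j}$. By Lemma 1, $R(\theta)$ is closed, $p\in R(p,H)$, and $q\in R(\theta)$ if and only if $F(\theta,q)=q$.

We will show that membership of $a$ in $R(\theta)$ depends only on the gradient of $\theta$ at $a$, and also that it depends only on the peak of $\theta$. Irreducibility then leaves only trivial possibilities.

The type with *pull* $g$ at $c$ and matrix $H$ is $\theta=\theta_{c+H^{-1}g,H}$. It satisfies
$$\theta(c+z)-\theta(c)=\|z\|_H^2-2\langle g,z\rangle.$$
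For $t,t'>0$, it follows that pull $t'g$ with matrix $H'$ sharpens pull $tg$ with matrix $H$ at $c$ whenever $t'H\prec tH'$. This holds for all sufficiently small $t'$. In particular, moving a peak straight toward $c$ sharpens the type at $c$.

**Lemma 2.** *For each $a$ there is a closed convex cone $K(a)$ such that, for all $p$ and all $H\in\mathcal H_1$,*
$$a\in R(p,H)\iff H(a-p)\in K(a).$$
*If $a\in R(p,H)$, then every $R(p',H)$ contains a point $c$ with $\|c-a\|_H\le\|p'-p\|_H$.*

*Proof.* Define
$$K(a)=\{g:\langle g,F(\theta,a)-a\rangle\ge0\text{ for all types }\theta\text{ of agent 1}\}.$$
Let $c=F(\theta_{p',H},a)$. By Lemma 1(i), the other agents can move their peaks to any $q\in[c,a]$ without changing the outcome. Agent 1 could then obtain $q$ by unanimity. Hence $c$ minimizes $\theta_{p',H}$ on $[c,a]$, which gives
$$\langle H(c-p'),a-c\rangle\ge0.\tag{1}$$

Suppose that $H(a-p)\in K(a)$. Adding $\langle H(a-p),c-a\rangle\ge0$ to (1) yields
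$$\|c-a\|_H^2\le\langle H(p'-p),c-a\rangle.$$
Thus $\|c-a\|_H\le\|p'-p\|_H$. Taking $p'=p$ shows that $a\in R(p,H)$.

Conversely, suppose that $a\in R(p,H)$, and translate so that $a=0$. Take $p'=\frac32p$. Strategyproofness for the true type $\theta_{p,H}$ gives $\|c\|_H^2\ge2\langle Hp,c\rangle$, while (1) gives $\|c\|_H^2\le\frac32\langle Hp,c\rangle$. Hence $c=0$. By iteration, $0\in R(tp,H)$ for arbitrarily large $t$. For these $t$, strategyproofness shows that every $b=F(\theta,0)$ satisfies $\|b\|_H^2\ge2t\langle Hp,b\rangle$. Therefore $\langle Hp,b\rangle\le0$, that is, $-Hp\in K(0)$. ∎

For $g\ne0$, a *$g$-ball at $c$* is a closed Euclidean ball with center $c+tg$ and radius $t\|g\|$, for some $t>0$. A segment that leaves $c$ in a direction $z$ with $\langle g,z\rangle>0$ enters every such ball. We call $g$ a *normal* of $R$ at $c$ if some $g$-ball at $c$ meets $R$ exactly in $\{c\}$. If $c$ is a nearest point of $R$ to $z\notin R$, then $z-c$ is a normal at $c$.

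The next lemma lets the other agents act as one, although their matrices differ. We do this by nesting their ellipsoids.

**Lemma 3.** *Let $g$ be a normal of $R(\theta)$ at $c$. There is a $g$-ball $E$ at $c$ such that $R(\theta')\cap E=\{c\}$ for every type $\theta'$ of agent 1 that sharpens $\theta$ at $c$.*

*Proof.* Put $H_1=H_{n+1}=I$. Let $\eta_j$ be the quadratic function with pull $t_jg$ at $c$ and matrix $H_j$, and let $E_j=\{z:\eta_j(z)\le\eta_j(c)\}$. The functions $\eta_1$ and $\eta_{n+1}$ are auxiliary and are never reported. Choose $t_{n+1}>0$ so that $R(\theta)\cap E_{n+1}=\{c\}$. Then choose $t_n,\dots,t_1>0$ in turn so that $\eta_j$ sharpens $\eta_{j+1}$ at $c$. Thus $E_1\subset\dots\subset E_{n+1}$. Take $E=E_1$.

Start from a profile with outcome $c$ in which agent 1 reports $\theta$. Switch each agent $j\ge2$ to $\eta_j$, one at a time. Each new outcome lies in $R(\theta)\cap E_j=\{c\}$. Now switch agent 1 to $\theta'$. The outcome is still $c$.

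Let $A_j$ be the set of possible outcomes when the first $j$ agents report $\theta',\eta_2,\dots,\eta_j$. We prove $A_j\cap E_j=\{c\}$ by downward induction, starting from $A_n=\{c\}$. Assume the claim for some $j\ge2$, and suppose that $z\in A_{j-1}\cap E_{j-1}$ with $z\ne c$. Then $\eta_j(z)<\eta_j(c)$. In a profile witnessing $z\in A_{j-1}$, switch agent $j$ to $\eta_j$. The new outcome $z'$ lies in $A_j$ and satisfies $\eta_j(z')\le\eta_j(z)<\eta_j(c)$, contrary to the claim for $j$. Since $A_1=R(\theta')$, the lemma follows. ∎

**Lemma 4.** *Let $R$ be closed, $z_0\in R$, $z_1\in\mathbb R^k$ and $C\ge0$. Suppose that*
$$\langle z-c,z_1-z\rangle\le C\|z-c\|^2$$
*whenever $z\in[z_0,z_1]\setminus R$ and $c$ is a nearest point of $R$ to $z$. Then $[z_0,z_1]\subset R$.*

*Proof.* Let $z_t=z_0+t(z_1-z_0)$ and $f(t)=\operatorname{dist}(z_t,R)^2$. The function $f$ is Lipschitz on $[0,1]$. If $c$ is nearest to $z_t$, then $f(t+h)\le\|z_{t+h}-c\|^2$, with equality at $h=0$. Hence, for almost every $t$,
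$$f'(t)\le2\langle z_t-c,z_1-z_0\rangle\le\frac{2C}{1-t}f(t).$$
So $(1-t)^{2C}f(t)$ is nonincreasing on $[0,1)$. Since $f(0)=0$, we get $f\equiv0$. ∎

**Lemma 5.** *(i) If $a\in R(p,H)$, then $[a,p]\subset R(p,H)$. (ii) The set $R(p,H)$ does not depend on $H\in\mathcal H_1$.*

*Proof.* (i) Let $g$ be a normal of $R(p,H)$ at $c$, and let $E$ be the ball from Lemma 3. If $\langle g,p-c\rangle>0$, then $E$ contains a point $p'$ strictly between $c$ and $p$. The type $\theta_{p',H}$ sharpens $\theta_{p,H}$ at $c$, and $p'\in R(p',H)\cap E$. This contradicts Lemma 3, so $\langle g,p-c\rangle\le0$.

For $z\notin R(p,H)$ with nearest point $c$, we obtain
$$\langle z-c,p-z\rangle=\langle z-c,p-c\rangle-\|z-c\|^2\le0.$$
Apply Lemma 4 to the segment from $a$ to $p$.

(ii) Let $a\in R(p,H)$ and $R'=R(p,H')$. Take $z\in[p,a]\setminus R'$, a nearest point $c\in R'$, and $g=z-c$. The type $\theta_{c,H}$ sharpens $\theta_{p,H'}$ at $c$, so Lemma 3 shows that $g$ is a normal of $R(c,H)$ at $c$. This set is star-shaped about $c$ by (i). Therefore
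$$\langle g,a'-c\rangle\le0\quad\text{for all }a'\in R(c,H).$$
By the first part of Lemma 2, $a\in R(z,H)$. By the second part, some $a'\in R(c,H)$ satisfies $\|a'-a\|\le C\|g\|$, where $C$ depends only on $H$. Hence
$$\langle g,a-z\rangle=\langle g,a-a'\rangle+\langle g,a'-c\rangle-\|g\|^2\le C\|g\|^2.$$
Lemma 4, applied to the segment from $p\in R'$ to $a$, gives $a\in R'$. ∎

*Proof of Theorem 3.* By Lemma 2,
$$\{a-p:a\in R(p,H)\}=H^{-1}K(a).$$
By Lemma 5(ii), this cone is the same for all $H\in\mathcal H_1$. Irreducibility forces $K(a)$ to be $\{0\}$ or $\mathbb R^k$. With $Z=\{a:K(a)=\mathbb R^k\}$, we get $R(p,H)=Z\cup\{p\}$.

If $Z$ is empty, agent 1 is a dictator. Otherwise fix $a\in Z$. For any $z\ne a$, Lemma 5(i) with $p=2z-a$ gives $z\in Z$, so $Z=\mathbb R^k$. The same reasoning applies to every agent. Thus each agent either is a dictator, or leaves every outcome possible whatever she reports.

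We finish by induction on $n$, the case of one agent being immediate. If agent 1 is not a dictator, fix a report of hers that peaks at $0$. The remaining mechanism is strategyproof and surjective, so it has a dictator $d$. When $d$ reports a peak $p\ne0$ and all other peaks are $0$, the outcome is $p$. By Lemma 1(ii), this report of $d$ makes the outcome $0$ impossible. Hence $d$ is a dictator of the full mechanism. ∎

### 4.2 From quadratic types to general losses

Actual risks are only approximately quadratic. We apply Theorem 3 to a limit of rescaled mechanisms.

**Lemma 6.** *Let every $\mathcal H_i$ be irreducible, and let $M_1,M_2,\dots$ be strategyproof and surjective. Suppose that in $M_\nu$, agent $i$ has a report of type $f^\nu_{i,H}(\cdot-p)$ for each $p\in\mathbb R^k$ and $H\in\mathcal H_i$. Suppose that $f^\nu_{i,H}$ is convex, peaks at $0$, and tends pointwise to $\|\cdot\|_H^2$. Then there is an agent $d$ such that, for every profile $\pi=(p_i,H_i)_i$ of these reports, a subsequence of $M_\nu(\pi)$ tends to $p_d$.*

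*Proof.* Pointwise convergence of finite convex functions on $\mathbb R^k$ is uniform on bounded sets [14, Thm. 10.8]. Together with convexity, this shows that the sublevel sets of $f^\nu_{i,H}$ at any fixed level are uniformly bounded for large $\nu$.

Start with all peaks at $0$, where the outcome is $0$, and move to $\pi$ one agent at a time. Each switch weakly improves the outcome for the new type, so it turns a bounded sequence of outcomes into a bounded sequence. Hence $M_\nu(\pi)$ is bounded.

Fix a free ultrafilter on $\mathbb N$, and let $M_\infty(\pi)$ be the limit of $M_\nu(\pi)$ along it. Unanimity passes to the limit. So do the strategyproofness inequalities, by uniform convergence on bounded sets. Take $d$ to be the dictator of $M_\infty$ given by Theorem 3. ∎

For a design $X$, let $\mathcal H(X)$ be the set of positive definite $H$ for which some label vector has risk
$$L(z)=L(0)+\|z\|_H^2+o(\|z\|^2).$$
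Such a risk peaks at $0$. This local information is enough to force an exact, global dictatorship.

**Proposition 1.** *If every $\mathcal H(X_i)$ is irreducible, then every strategyproof surjective mechanism for $X_1,\dots,X_n$ is a dictatorship.*

*Proof.* Choose one risk for each $i$ and each $H\in\mathcal H(X_i)$. For each agent, single out one of these risks and write $[p]$ for its translate peaking at $p$. Let $D_i$ be the set of points $a$ that are never the outcome when $i$ reports $[p]$ with $p\ne a$.

We first show that the sets $D_i$ cover $\mathbb R^k$. Fix $a$, and let $M_\nu=\nu(M-a)$. In these coordinates, the translate of a chosen risk $L$ that peaks at $a+p/\nu$ is equivalent to
$$\nu^2\big(L((z-p)/\nu)-L(0)\big)\longrightarrow\|z-p\|_H^2.$$
Let $d$ be the agent given by Lemma 6. Suppose that $a$ is the outcome of a profile in which $d$ reports $[p]$ with $p\ne a$. By Lemma 1, we may assume that all others report $[a]$. If $d$ instead reports $[a+(p-a)/\nu]$, the outcome is $a+(p_\nu-a)/\nu$, where $p_\nu\to p$ along a subsequence. For large $\nu$ in this subsequence, the type $[p]$ strictly prefers $p_\nu$ to $a$. By convexity it also strictly prefers the new outcome to $a$, a contradiction. So $a\in D_d$.

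Suppose that no $D_i$ equals $\mathbb R^k$, and choose $p_i\notin D_i$ for each $i$. The outcome $a$ of the profile $([p_i])_i$ lies in some $D_i$. This forces $a=p_i$, a contradiction. Hence some $D_d$ equals $\mathbb R^k$. Agent $d$ can then obtain any $p$ by reporting $[p]$, and strategyproofness makes her a dictator. ∎

### 4.3 Lower bound on $\rho^\star$

Let $\ell$ be a loss that is not a multiple of $t^2$. It suffices to treat $n=k=2$. For larger $k$, embed the features in a plane and project the output onto it. For larger $n$, give the additional agents copies of agent 1's design and report. Changing the copies one at a time shows that the induced two-agent mechanism is strategyproof. Its ratio is at most $n-1$ times the original ratio.

Define the even convex functions
$$\Delta_t(s)=\ell(t+s)+\ell(t-s)-2\ell(t)\ge0.$$
A pair of points $x,-x$ with labels $\langle x,p\rangle-t$ and $-\langle x,p\rangle-t$ contributes $\Delta_t(\langle x,a-p\rangle)$ to the risk, up to a constant. Noiseless labels correspond to $t=0$. The function $\Delta_0$ is strictly increasing on $[0,\infty)$, and $\Delta_0(\lambda s)\ge\lambda\Delta_0(s)$ for $\lambda\ge1$.

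**Lemma 7.** *There are numbers $w>w'\ge0$ and, for each $\nu$, two lists $(t_j)$ and $(t'_j)$ of a common length $N=N_\nu$, both containing $0$, such that for every $s$,*
$$\frac{\nu^2}{N}\sum_j\Delta_{t_j}(s/\nu)\to ws^2,\qquad\frac{\nu^2}{N}\sum_j\Delta_{t'_j}(s/\nu)\to w's^2.$$

*Proof.* Let $\xi$ have a smooth, compactly supported density. Then $G(t)=\mathbb E\,\ell(t+\xi)$ is smooth and convex. If $G''$ were constant for every such $\xi$, then $\ell$ would be a pointwise limit of polynomials of degree at most two, and hence a multiple of $t^2$. So we can choose $\xi,t,t'$ with $w=G''(t)>G''(t')=w'$.

Taylor's formula gives $\nu^2\,\mathbb E\,\Delta_{t+\xi}(s/\nu)\to ws^2$, and likewise for $t'$. For each $\nu$, list $N$ equally spaced quantiles of $t+\xi$ and of $t'+\xi$, and replace one entry of each list by $0$. For large enough $N$, the displayed averages are within $1/\nu$ of the corresponding scaled expectations for all $|s|\le\nu$. ∎

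**Lemma 8.** *Let $x_1,x_2,x_3\in\mathbb R^2$ be pairwise linearly independent, and let $w>w'\ge0$. Put $H=w\sum_rx_rx_r^\top$ and $H_r=H-(w-w')x_rx_r^\top$. Then $\{H,H_1,H_2,H_3\}$ is irreducible.*

*Proof.* All four matrices are positive definite. The map $B_r=H^{-1}H_r$ has eigenvalue $1$ on the line $x_r^\perp$, and an eigenvalue in $(0,1)$ on the $H$-orthogonal line. So $B_r^2$ has exactly these two eigenlines.

The boundary of a nontrivial closed convex cone in the plane consists of one or two rays. If every $B_r$ maps the cone onto itself, then every $B_r^2$ fixes each of these rays. Let $z$ span one of them. Each $x_r^\perp$ must then be $\mathbb Rz$ or its $H$-orthogonal complement. This is impossible for three distinct lines. ∎

**The designs.** Suppose that every pair of designs admits a strategyproof mechanism of ratio $\rho\ge1$, and set $\delta=1/(32\rho)$. Give the agents $N_\nu$ copies of each of the following points:
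$$\begin{aligned}\text{agent 1:}&\quad\pm e_1,\ \ \pm\delta e_2,\ \ \pm\tfrac\delta2(e_1+e_2),\\ \text{agent 2:}&\quad\pm e_2,\ \ \pm\delta e_1,\ \ \pm\tfrac\delta2(e_1+e_2).\end{aligned}\tag{2}$$
Let $M_\nu$ be a strategyproof mechanism of ratio $\rho$ for these designs. It is surjective, because it must output $p$ when both agents report the noiseless labels of $p$.

We express models in the coordinates $z=\nu a$. On each of her three directions, an agent can use either list from Lemma 7. After we subtract constants and multiply by $\nu^2/N_\nu$, she therefore has types converging to the quadratics of Lemma 8. These types have unique minimizers because both lists contain $0$. So Lemma 6 applies, and by symmetry we may assume that $d=1$.

**The manipulation.** Let agent 1 report one of these types with peak $e_2$. Let agent 2 have the type $f^\nu$ with peak $0$ and limit
$$f(z)=w\big(z_2^2+\delta^2z_1^2+\tfrac{\delta^2}4(z_1+z_2)^2\big).$$
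Along a subsequence, the outcome $b$ tends to $e_2$. Switch agent 1 to the noiseless labels of $b$. The outcome remains $b$.

Now let agent 2 misreport all her labels as $0$, and call the new outcome $c$. For large $\nu$ we have $\|b\|_\infty\le2$, so the model $(b_1,0)$ has total reported risk at most $4N_\nu\Delta_0(2\delta/\nu)$. The ratio guarantee gives
$$\Delta_0\big((c_1-b_1)/\nu\big)+\Delta_0(c_2/\nu)\le4\rho\,\Delta_0(2\delta/\nu)\le\Delta_0(8\rho\delta/\nu).$$
Thus $|c_1-b_1|\le\frac14$ and $|c_2|\le\frac14$, and eventually $\|c\|_\infty\le\frac12$. It follows that
$$f^\nu(c)\le\tfrac34w+o(1),\qquad f^\nu(b)\ge w-o(1).$$
Agent 2 gains by misreporting, a contradiction. Hence $\rho^\star(\ell,n,k)=\infty$. ∎

This argument lets $m$ grow. For the Huber loss and all regular losses, six points per agent suffice, even against lotteries.

**Corollary 1.** *Suppose that $\ell$ is twice differentiable at two points, with different second derivatives. For all $n,k\ge2$, $m\ge6$ and $\rho<\infty$, there are designs on which no probability distribution over strategyproof mechanisms has ratio $\rho$ in expectation.*

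*Proof.* As above, and by padding with zero features and labels, we may take $n=k=2$ and $m=6$. Use one copy of (2), with any $\delta\in(0,1)$. At the two given points, $\Delta_t(s)=\ell''(t)s^2+o(s^2)$. By Lemma 8, both sets $\mathcal H(X_i)$ are irreducible.

If the expected ratio is finite, then almost surely the sampled mechanism outputs every rational $p$ on the noiseless labels of $p$. Its range is closed by Lemma 1, so it is surjective. By Proposition 1 it is a dictatorship.

By symmetry, assume that agent 1 is the dictator with probability at least $\frac12$. Give agents 1 and 2 the noiseless labels of $0$ and $e_2$, respectively. The expected total risk is at least $\frac12\Delta_0(1)$, while the model $e_2$ has total risk at most $2\Delta_0(\delta)\le2\delta\Delta_0(1)$. The ratio is at least $1/(4\delta)$, which exceeds $\rho$ for small $\delta$. ∎

### 4.4 Upper bound on $\rho^\star$

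Let $\ell(t)=t^2$. By restricting to the span of all features, we may assume that they span $\mathbb R^k$.

**The mechanism.** Using only the designs, choose agents $i_1,\dots,i_k$, with repetitions allowed, and unit vectors $u_1,\dots,u_k\in\mathbb R^m$. Choose them to maximize $|\det(\phi_1,\dots,\phi_k)|$, where $\phi_l=X_{i_l}^\top u_l$. Output the solution $a$ of
$$\langle\phi_l,a\rangle=\langle u_l,y_{i_l}\rangle,\qquad l=1,\dots,k.$$

**Strategyproofness.** Let $v_1,\dots,v_k$ be the basis dual to $\phi_1,\dots,\phi_k$. By Cramer's rule and maximality, $|\langle X_i^\top u,v_l\rangle|\le1$ for all $i$ and all unit vectors $u$. Hence $\|X_iv_l\|\le1$. Since $\langle u_l,X_{i_l}v_l\rangle=1$, we get $X_{i_l}v_l=u_l$.

A misreport by agent $i$ moves $a$ within the span of the $v_l$ with $i_l=i$. At the truthful outcome, the derivative of her risk along such a $v_l$ is $2\langle u_l,X_ia-y_i\rangle=0$. By convexity, she cannot gain.

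**Ratio.** The vectors $u_l$ of a single agent are orthonormal, because $\langle u_l,u_{l'}\rangle=\langle\phi_l,v_{l'}\rangle$ when $i_l=i_{l'}$. Let $a^*$ minimize the total risk, with value $\mathrm{OPT}$, and write $a-a^*=\sum_l\alpha_lv_l$. Then $\alpha_l=\langle u_l,y_{i_l}-X_{i_l}a^*\rangle$, so Bessel's inequality gives $\sum_l\alpha_l^2\le\mathrm{OPT}$. Therefore
$$\sum_iL_i(a)=\mathrm{OPT}+\sum_i\|X_i(a-a^*)\|^2\le\mathrm{OPT}+n\Big(\sum_l|\alpha_l|\Big)^2\le(1+nk)\,\mathrm{OPT}.$$
This completes the proof of Theorem 1. ∎

## 5 Dictatorship on Almost Every Design

We now prove Theorem 2. By Proposition 1, it suffices to show that $\mathcal H(X)$ is irreducible for almost every $X$.

Since $\ell$ is regular, $\ell'$ is an analytic diffeomorphism from $(0,t_0)$ onto an interval $(0,v_0)$. The function $w=\frac12\ell''\circ(\ell')^{-1}$ is positive, analytic and non-constant. Let
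$$\Omega=\{(X,v):v\in(0,v_0)^m,\ X^\top v=0\}.$$
This is a vector bundle over $(0,v_0)^m$, and hence a connected analytic manifold.

Let $(X,v)\in\Omega$, where $X$ has rank $k$ and rows $x_j$. The labels $y_j=-(\ell')^{-1}(v_j)$ give a risk whose gradient at $0$ is $X^\top v=0$. Hence
$$H(v)=\sum_jw(v_j)x_jx_j^\top\in\mathcal H(X).$$
For $u\in\ker X^\top$, put
$$B(u)=H(v)^{-1}\sum_jw'(v_j)\,u_j\,x_jx_j^\top,$$
where $w'$ now denotes the derivative of $w$. Call $(X,v)$ *good* if these matrices generate the Lie algebra of all $k\times k$ matrices.

**Lemma 9.** *If $(X,v)$ is good, then $\mathcal H(X)$ is irreducible.*

*Proof.* Let $T$ be a closed convex cone such that $HT$ is the same for all $H\in\mathcal H(X)$. The invertible matrices that map $T$ onto itself form a closed subgroup $\Gamma$ of $\mathrm{GL}_k(\mathbb R)$. Every such subgroup is a Lie subgroup [8]. For small $|s|$, the curve $H(v)^{-1}H(v+su)$ lies in $\Gamma$, so its tangent $B(u)$ lies in the Lie algebra of $\Gamma$. Hence $\Gamma$ contains all matrices of positive determinant. These act transitively on nonzero vectors because $k\ge2$. So $T$ is $\{0\}$ or $\mathbb R^k$. ∎

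**Lemma 10.** *If $m\ge k+3$, then a good pair exists.*

*Proof.* Let $\tau=(1,2,\dots,k+2)$. Let the columns of $Y\in\mathbb R^{(k+2)\times k}$ be an orthonormal basis of $\{\mathbf 1,\tau\}^\perp$, and let $x$ be the first row of $Y$. Form $X$ by replacing this row with the two rows $x/3$ and $2x/3$, and appending zero rows. Then $X$ has rank $k$ and its rows sum to zero. Take $v=v_*\mathbf 1$ with $w'(v_*)\ne0$, and put
$$Q=X^\top X=I-\tfrac49xx^\top,\qquad S=Y^\top\operatorname{diag}(\tau)Y.$$
The vectors $(2,-1,0,\dots,0)$ and $(1,1,2,\dots,k+2,0,\dots,0)$ lie in $\ker X^\top$. For them, $\sum_ju_jx_jx_j^\top$ equals $-\frac29xx^\top$ and $S-\frac49xx^\top$, respectively. So the span of the matrices $B(u)$ contains
$$P=Q^{-1}xx^\top\quad\text{and}\quad A=Q^{-1}S.$$
Both are self-adjoint for the inner product defined by $Q$.

We claim that no eigenvector $z$ of $A$ satisfies $\langle x,z\rangle=0$. Otherwise $Qz=z$, and $Sz=\mu z$ for some $\mu$. The nonzero vector $\zeta=Yz$ then has $\zeta_1=0$ and $Y^\top(\operatorname{diag}(\tau)-\mu I)\zeta=0$. Thus, for some $\alpha,\beta$,
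$$(j-\mu)\zeta_j=\alpha+\beta j,\qquad j=1,\dots,k+2.$$
The case $j=1$ gives $\alpha+\beta=0$. Summing over $j$ and using $\zeta\perp\mathbf 1,\tau$ gives $\alpha+\beta(k+3)/2=0$. Hence $\alpha=\beta=0$, and $\zeta$ has at most one nonzero entry. This contradicts $\zeta\perp\mathbf 1$.

It follows that the vectors $A^jQ^{-1}x$ for $0\le j<k$ span $\mathbb R^k$. Indeed, the $Q$-orthogonal complement of their span is $A$-invariant and lies in $x^\perp$, so it must be zero. Orthonormalize these vectors in order, with respect to $Q$. In the resulting basis, $P$ is a nonzero multiple of the matrix unit $E_{11}$. The matrix $A$ is symmetric and tridiagonal, with every $A_{j,j+1}\ne0$.

Suppose that the generated Lie algebra contains $E_{rs}$ for all $r,s\le j$, where $j<k$. Subtract the leading $j\times j$ block from $A$. Bracketing the result with $E_{jj}$ once and twice gives nonzero multiples of $E_{j,j+1}-E_{j+1,j}$ and $E_{j,j+1}+E_{j+1,j}$. So the algebra contains $E_{j,j+1}$ and $E_{j+1,j}$, and further brackets give all $E_{rs}$ with $r,s\le j+1$. Induction completes the proof. ∎

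*Proof of Theorem 2.* When $X$ has rank $k$, the columns of
$$\det(X^\top X)\,I-X\operatorname{adj}(X^\top X)\,X^\top$$
span $\ker X^\top$. For each such column $u$, the matrix $\det(H(v))\,B(u)$ extends to an analytic function on $\Omega$. At the pair of Lemma 10, some $k^2$ iterated brackets of these matrices are linearly independent. Their determinant is a nonzero analytic function on the connected manifold $\Omega$, so its zero set is null. Hence almost every pair with $X$ of rank $k$ is good.

Over the matrices $X$ of rank $k$, the set $\Omega$ is open in the vector bundle with fibers $\ker X^\top$. By Fubini's theorem, for almost every $X$, the fiber of $\Omega$ over $X$ is either empty or contains a good pair.

Since $m>k$, for almost every $X$ the space $\ker X^\top$ contains a vector with no zero entry. Changing the signs of suitable rows of $X$ therefore makes the fiber nonempty. Because $\ell$ is even, these changes do not affect $\mathcal H(X)$. There are finitely many sign patterns, so Lemma 9 shows that $\mathcal H(X)$ is irreducible outside a null set $\mathcal Z$. Proposition 1 completes the proof. ∎

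**Remark 1.** Theorem 2 does not extend to the absolute loss. Take $n=k=2$ and designs of rank two, with $x_{i1}$ close to $e_i$ and all other features close to $0$. Interpolating the two first points is surjective and is not a dictatorship. It is strategyproof, since a misreport costs an agent more on her first point than it can save on the others. For this loss, dictatorship thus fails on an open set of public designs, while Theorem 1 confirms the inapproximability anticipated in [10].

## 6 Conclusion

We studied linear regression from strategic agents who each label several points. Among convex losses of the residual, only the square admits deterministic strategyproof mechanisms with a ratio independent of the data. For regular losses, $k+3$ points per agent force every strategyproof surjective mechanism to be a dictatorship on almost every design.

Several questions are not settled here. Our lower bounds do not cover randomized mechanisms that are truthful only in expectation. We do not know the least $m$ for which Theorem 2 holds. Finally, the losses of canonical generalized linear models are not in general functions of the residual, and their curvature does not depend on the labels. They would require a different argument.

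## References

[1] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

[2] E. Balkanski and C. Zhu. Strategyproof learning with advice. arXiv:2411.07354, 2024.

[3] S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7, 1990.

[4] J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Annales de l'Institut Fourier* 19, 1969.

[5] G. Bordes, G. Laffond and M. Le Breton. Euclidean preferences, option sets and strategyproofness. *SERIEs* 2, 2011.

[6] K. C. Border and J. S. Jordan. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies* 50, 1983.

[7] H. Brezis. On a characterization of flow-invariant sets. *Communications on Pure and Applied Mathematics* 23, 1970.

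[8] É. Cartan. *La théorie des groupes finis et continus et l'analysis situs*. Mémorial des Sciences Mathématiques 42, 1930.

[9] Y. Chen, C. Podimata, A. D. Procaccia and N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018.

[10] O. Dekel, F. Fischer and A. D. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences* 76:759–777, 2010. Preliminary version in *SODA*, 2008.

[11] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

[12] K. H. Kim and F. W. Roush. Nonmanipulability in two dimensions. *Mathematical Social Sciences* 8, 1984.

[13] J. Perote and J. Perote-Peña. Strategy-proof estimators for simple regression. *Mathematical Social Sciences* 47, 2004.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] X. Yan and Y. Chen. Strategyproof facility location mechanisms with richer action spaces. arXiv:2002.07889, 2020.

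[16] L. Zhou. Impossibility of strategy-proof mechanisms in economies with pure public goods. *Review of Economic Studies* 58, 1991.
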